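\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title{Optimal Rates of Drift Parameter Estimation from Discrete Observations of a Stochastic Differential Equation Driven by Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of $\theta$ in the equation $dX=\theta a(X)\,dt+b(X)\,dB^H$, where $H>1/2$, the coefficients are bounded and Lipschitz, and $X$ is observed on $[0,2^n]$ with step $2^{-n}$. No ergodicity is assumed. We show that a strongly consistent estimator exists whenever the law of $X$ depends on $\theta$, even if $a$ and $b$ vanish or change sign. If $a/b$ is bounded, an explicit estimator is asymptotically equivalent to the continuous-time maximum likelihood estimator and attains every attainable rate. For coefficients separated from zero and $\theta\ne0$, we find the optimal rate up to constant factors: it is given by a fractional Sobolev energy of $a/b$. For a non-constant periodic ratio the rate is $2^{-n/2}$, whatever the value of $H$.
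\end{abstract}

\section*{Introduction}

Let $B=B^H$ be a fractional Brownian motion (fBm) with Hurst parameter $H\in(1/2,1)$, that is, a continuous centered Gaussian process with $B_0=0$ and $\E(B_t-B_u)^2=|t-u|^{2H}$. We consider the equation
\begin{equation}\label{sde}
X_t=X_0+\theta\int_0^ta(X_u)\,du+\int_0^tb(X_u)\,dB_u ,
\end{equation}
where $X_0\in\R$, $a$, $b$ and $H$ are known. The parameter $\theta\in\R$ is to be estimated from the values $X_{k2^{-n}}$, $0\le k\le 2^{2n}$.

Most results on this problem rely on linearity or ergodicity. Linear models are treated in \cite{HNXZ,KL}. Under dissipativity assumptions on a nonlinear drift, estimators are studied in \cite{HR,HNZ,NS,NT,PTV}, and local asymptotic normality is proved in \cite{LNT}. Without ergodicity, continuous-time estimators are considered in \cite{KMM}. Tudor and Viens \cite{TV} prove strong consistency of the maximum likelihood estimator (MLE) for additive noise under a non-degeneracy condition, which for $H>1/2$ they verify for asymptotically linear drifts; they also discretize it. For a Wiener process in place of $B$, the MLE is strongly consistent for essentially every nonzero drift \cite{M14}.

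The closest work is that of Mishura, Ral'chenko, Seleznev and Shevchenko \cite{MRSS}. For bounded Lipschitz coefficients that are both separated from zero, they construct two estimators with error at most
\[
\eta\, n^{c}\,2^{-n\min(1-H,\,2\beta-1)},\qquad 1/2<\beta<H,
\]
where $\eta$ has all moments. Their simulations suggest that this bound is not optimal, and show that the estimators can break down when $a$ changes sign. We use the same observations and a different estimator, and improve their theorem in three ways.

First, separation from zero is unnecessary. A strongly consistent estimator exists as soon as the law of $X$ depends on $\theta$ (Theorem~\ref{general}). Its error is $O(\sqrt{\log n/n})$, which in this generality is optimal up to a power of $\log n$.

Second, if $a/b$ is bounded, a generalized least squares estimator is asymptotically equivalent to the MLE based on the whole trajectory. For each $a$, $b$ and $\theta$, it attains every rate that any estimator attains locally uniformly (Theorem~\ref{main}).

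Third, we compute the optimal rate under the assumptions of \cite{MRSS}. For $\theta\neq0$ the information at time $T$ is almost surely of exact order
\begin{equation}\label{RT}
\mathcal R_T=T^{2-2H}+\int_{X_0}^{X_T}\!\!\int_{X_0}^{X_T}\Big(\frac{a(x)}{b(x)}-\frac{a(y)}{b(y)}\Big)^2\Big(\frac1{|x-y|^{3-1/H}}+\frac1{|x-y|^{2H}}\Big)dx\,dy ,
\end{equation}
and the error is $O(\sqrt{\log n/\mathcal R_{2^n}})$ (Theorem~\ref{exact} and Corollary~\ref{rates}). Thus the exponent $2\beta-1$ disappears. The exponent $1-H$ is only the worst case, and every exponent in $[1-H,1/2]$ is optimal for some coefficients. We do not claim a limit distribution for the error.

Several of the tools are adapted from earlier work. The Euler likelihood is used for fractional equations in \cite{LP}. Comparing an equation with its Euler scheme by a change of measure is standard for diffusions, see \cite{GL}. Splitting the noise into past and future parts and controlling the former follows Hairer \cite{H05}. The counting argument in Theorem~\ref{lower} is related to the use of the range and of stationarity in persistence problems \cite{AGP,Mo}.

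Section~\ref{sec:prelim} contains estimates for the discretization error and for the information. Section~\ref{sec:estim} defines the estimators and proves the main results. Section~\ref{sec:ex} gives examples, among them the models simulated in \cite{MRSS}.

\section{Preliminaries}\label{sec:prelim}

The integral in \eqref{sde} is the pathwise (Young) integral \cite{Z}. Throughout we impose the conditions of \cite{MRSS} that ensure a unique solution:
\begin{enumerate}[(A)]
\item $a$ and $b$ are bounded;
\item $a$ and $b$ are Lipschitz with constant $L$;
\item $b'$ is locally H\"older continuous of some order greater than $1/H-1$.
\end{enumerate}
Let $\mathcal X$ be the connected component of $\{b\ne0\}$ containing $X_0$, and put $\mathcal X=\{X_0\}$ if $b(X_0)=0$. The next two conditions are used only where stated. Condition (D) is the additional assumption of \cite{MRSS}, and it implies (E).
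\begin{enumerate}[(A)]\setcounter{enumi}{3}
\item $\inf|a|>0$ and $\inf|b|>0$.
\item $b(X_0)\neq0$, and on $\mathcal X$ the ratio $a/b$ is bounded and not identically zero.
\end{enumerate}
We write $\Prob=\Prob^\theta$ and $s=H-1/2$. The letters $c,C$ denote positive non-random constants, which may depend on the model but not on $n$ or $T$. The relation $\asymp$ means two-sided bounds with such constants.

Suppose that $b(X_0)\ne0$. By (A) and (B), $F(x)=\int_{X_0}^xdz/b(z)$ is a bijection from $\mathcal X$ onto $\R$. The function $g=(a/b)\circ F^{-1}$ is locally Lipschitz, and
\begin{equation}\label{gprime}
|g'|\le L(1+|g|)\quad\text{a.e.}
\end{equation}
By the chain rule and uniqueness, $X=F^{-1}(Y)$ on any interval $[0,t_0]$ on which $Y$ solves
\begin{equation}\label{Y}
Y_t=\theta\int_0^tg(Y_u)\,du+B_t .
\end{equation}
In the rest of this section $g$ is bounded and Lipschitz, as it is under (E). The process $Y$ solves \eqref{Y}, and $f(t)=g(Y_t)$.

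\subsection{Estimates for the Cameron--Martin norm}

Let $I^\sigma$ be the Riemann--Liouville integral on $\R_+$, which is a derivative if $\sigma<0$. Put $Qu(t)=c_Ht^sI^{-s}(t^{-s}u)(t)$ and
\[
\langle u,v\rangle_T=\int_0^TQu\,Qv\,dt,\qquad \|u\|_T^2=\langle u,u\rangle_T,\qquad J_T=\|f\|_T^2 .
\]
Both $Q$ and its inverse are causal: their values on $[0,T]$ depend only on the argument on $[0,T]$. We use the following known facts, see \cite{NO} and \cite[Sections 2, 3]{TV}. For a suitable $c_H$, $\|u\|_T$ is the Cameron--Martin norm of $\int_0^\cdot u$ for $B$ on $[0,T]$. There is a Wiener process $W$, generating the same filtration as $B$, such that $W(u)=\int_0^TQu\,dW$ satisfies $\E[W(u)B_t]=\int_0^tu$ for non-random $u$ and $t\le T$. If $u$ is adapted and $\E\exp(\|u\|_T^2/2)<\infty$, then under $\exp\{W(u)-\|u\|^2_T/2\}\,d\Prob$ the process $B-\int_0^\cdot u$ is an fBm on $[0,T]$, with Wiener process $W-\int_0^\cdot Qu$.

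For $|\sigma|<1/2$, let $\dot H^\sigma$ be the Sobolev space with norm $|u|_\sigma^2=(2\pi)^{-1}\int|\hat u(\xi)|^2|\xi|^{2\sigma}d\xi$. Functions on an interval are extended by zero. We recall three classical facts \cite{LM,SKM}. The operator $I^\sigma$ maps $L^2(\R_+)$ isometrically onto the elements of $\dot H^\sigma$ supported in $\R_+$. Multiplication by $\ind_{[0,T]}$ is bounded on $\dot H^\sigma$. Finally, for $0<\sigma<1/2$ and $u$ defined on $[0,T]$,
\begin{equation}\label{sob}
|u|_\sigma^2\asymp T^{-2\sigma}|u|_0^2+\int_0^T\frac{\omega_u(h)^2}{h^{1+2\sigma}}\,dh,\qquad
\omega_u(h)^2=\int_0^{T-h}\big(u(t+h)-u(t)\big)^2dt .
\end{equation}
By scaling, the constants do not depend on $T$. Fix $\eps=\frac12\min(s,1/2-s)$.

\begin{lemma}\label{norm}
For functions $u,v$ on $[0,T]$ we have $\|u\|_T\asymp|u|_s$. If these norms are finite for $u$ and $v$, then $|\langle u,v\rangle_T|\le C|u|_{s+\eps}|v|_{s-\eps}$.
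\end{lemma}

\begin{proof}
We have $I^\sigma t^z=t^{z+\sigma}\Gamma(z+1)/\Gamma(z+1+\sigma)$ for $\operatorname{Re}z>-1$. Hence, for $|\sigma|\le\eps$, the operator $I^{-\sigma}QI^{s+\sigma}$ is the Mellin multiplier that multiplies $t^z$, $\operatorname{Re}z=-1/2$, by
\[
\frac{c_H\,\Gamma(z+\sigma+1)^2}{\Gamma(z+\sigma+1+s)\,\Gamma(z+\sigma+1-s)} .
\]
All the arguments have positive real part. By Stirling's formula, the modulus is bounded above and away from zero. The Mellin--Plancherel theorem gives $|Qu|_\sigma\asymp|u|_{s+\sigma}$ for functions on $\R_+$.

In particular $\|u\|_T\le C|u|_s$. Conversely, $\tilde u=Q^{-1}(\ind_{[0,T]}Qu)$ coincides with $u$ on $[0,T]$, so $|u|_s\le C|\tilde u|_s\le C\|u\|_T$. Finally,
$|\langle u,v\rangle_T|\le|\ind_{[0,T]}Qu|_\eps|Qv|_{-\eps}\le C|u|_{s+\eps}|v|_{s-\eps}$.
\end{proof}

It follows that
\begin{equation}\label{J}
J_T\asymp T^{1-2H}\int_0^Tf(t)^2dt+\int_0^T\!\!\int_0^T\frac{(f(t)-f(u))^2}{|t-u|^{2H}}\,dt\,du ,
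\end{equation}
with constants depending only on $H$. Take $\beta\in(2H-1,H)$. Since $(f(t)-f(u))^2\le C|Y_t-Y_u|$, for fixed $T$ the variable $J_T$ is bounded by an affine function of the $\beta$-H\"older norm of $B$ on $[0,T]$. So it has all exponential moments, and on $[0,T]$
\[
d\Prob^{\theta+h}/d\Prob^\theta=\exp\{hW(f)-h^2J_T/2\}.
\]
Thus $J_T$ is the observed Fisher information, and on $\{J_T>0\}$ the MLE equals $\tilde\theta_T=\theta+W(f)/J_T$. The square of the density is $e^{h^2J_T}$ times a probability density. By the Cauchy--Schwarz inequality, for all $\theta,\theta'$ and all events $E$ determined by $Y|_{[0,T]}$,
\begin{equation}\label{transfer}
\Prob^{\theta'}(E\cap\{J_T\le x\})\le e^{(\theta'-\theta)^2x/2}\,\Prob^\theta(E)^{1/2}.
\end{equation}

\subsection{Estimates for the discretization error}\label{sec:disc}

Let $\Delta=2^{-n}$, let $T=T_n$ be a positive integer, and put $N=T/\Delta$ and $t_k=k\Delta$. In this subsection $g$ may depend on $n$, provided that for some $\ell=\ell_n$
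\begin{equation}\label{design}
\sup|g|+\operatorname{Lip}g\le C\ell,\qquad 1\le\ell\le\Delta^{H-1},\qquad \ell^2T\Delta\le1 .
\end{equation}
The main case is a fixed $g$ with $\ell=1$ and $T=2^n$; the general case is needed only for Theorem~\ref{general}. All constants in this subsection are uniform for $\theta$ in bounded sets.

Let $\Sigma$ be the covariance matrix of $(B_{t_k}-B_{t_{k-1}})_{k=1}^N$, and define
\begin{gather*}
Z=(Y_{t_k}-Y_{t_{k-1}})_{k=1}^N,\qquad G=\big(\Delta\, g(Y_{t_{k-1}})\big)_{k=1}^N,\\
\hat J_n=1\vee G^\top\Sigma^{-1}G,\qquad M_n=G^\top\Sigma^{-1}(Z-\theta G).
\end{gather*}
Let $\chi_k$ be the indicator of the cell $[t_{k-1},t_k)$, and put $\bar f=\sum_kf(t_{k-1})\chi_k$ and $r=f-\bar f$. Let $\Pi$ be the orthogonal projection for $\langle\cdot,\cdot\rangle_T$ whose kernel consists of the functions with zero integral over every cell. For non-random $u$, the variable $W(\Pi u)$ is the regression of $W(u)$ on the increments of $B$ over the cells. So, with $U=(\int u\chi_k)_k$,
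\begin{equation}\label{proj}
W(\Pi u)=U^\top\Sigma^{-1}(B_{t_k}-B_{t_{k-1}})_k,\qquad\|\Pi u\|_T^2=U^\top\Sigma^{-1}U .
\end{equation}
In particular $\hat J_n=1\vee\|\Pi\bar f\|_T^2$.

\begin{lemma}\label{approx}
Put $\Theta_n=(1+J_T)^{1/2-\eps/4}$. There are random variables $V_n\ge1$ such that $\Prob(V_n>C+x)\le\exp(-cx^2N^{2-2H})$ for $x>0$, and
\[
\|r\|_T\le CV_n,\qquad\|f-\Pi f\|_T\le CV_n\Theta_n,\qquad|\langle f,r\rangle_T|\le CV_n^2\Theta_n .
\]
\end{lemma}

\begin{proof}
Let $\zeta_k$ be $\Delta^{-s}$ times the $1/2$-H\"older seminorm of $B$ on the $k$th cell, and put $V_n^2=1+N^{-1}\sum_k\zeta_k^2$. The law of $\zeta_k$ depends on neither $k$ nor $n$, so $\E V_n\le C$. Adding $\int_0^\cdot u$ to $B$ changes $\zeta_k$ by at most $\Delta^{-s}|u\chi_k|_0$. By \eqref{sob} and Lemma~\ref{norm}, it changes $V_n$ by at most
\[
N^{-1/2}\Delta^{-s}|u|_0\le CN^{H-1}\|u\|_T .
\]
The Gaussian concentration inequality gives the tail bound.

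By \eqref{design}, $|f(t)-f(u)|\le C\ell(1+\zeta_k)\Delta^s|t-u|^{1/2}$ on the $k$th cell. Summing over the cells and using $\ell^2T\Delta\le1$, we get
\[
|r|_0\le CV_n\Delta^s,\qquad\omega_f(h)+\omega_{\bar f}(h)\le CV_n\Delta^s(h/\Delta)^{1/2}\quad(h\le\Delta).
\]
For $h>\Delta$, the triangle inequality gives $\omega_r(h)\le2|r|_0$ and $\omega_f(h)\le CV_n\Delta^sh/\Delta$. Now \eqref{sob} yields $\|r\|_T\le CV_n$.

Next, apply \eqref{sob} to $f$ with $\sigma=s+\eps$, and split the integral at $h=m\Delta$, where $m\ge1$. This gives
\[
\Delta^{2\eps}|f|_{s+\eps}^2\le C\big(m^2V_n^2+m^{-2\eps}J_T\big).
\]
Here the first term of \eqref{sob} contributes $N^{-2\eps}T^{-2s}|f|_0^2$. This is at most $Cm^{-2\eps}J_T$ if $m\le N$, and at most $C\ell^2T\le CN\le Cm^2$ otherwise. Taking $m=(1+J_T)^{1/4}$, we obtain $\Delta^\eps|f|_{s+\eps}\le CV_n\Theta_n$. Since $|v|_{s-\eps}\le|v|_0^{\eps/s}|v|_s^{1-\eps/s}$, Lemma~\ref{norm} gives
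\[
|\langle f,v\rangle_T|\le CV_n\Theta_n\big(\Delta^{-s}|v|_0+\|v\|_T\big).
\]
The choice $v=r$ proves the third bound of the lemma. The function $v=f-\Pi f$ has mean zero on every cell, so
\[
|v|_0^2=\frac1{2\Delta}\sum_k\iint\chi_k(t)\chi_k(u)(v(t)-v(u))^2dt\,du\le C\Delta^{2s}\|v\|_T^2 .
\]
Since $\|v\|_T^2=\langle f,v\rangle_T$, the second bound follows.
\end{proof}

By \eqref{sob}, $\|\bar f\|_T^2\le C\ell^2T\Delta^{-2s}\le C4^n$. Hence $\|r\|^2_T$ has all exponential moments, and we can define a probability measure by $d\bar\Prob_n=\exp\{-\theta W(r)-\theta^2\|r\|_T^2/2\}\,d\Prob$. Under $\bar\Prob_n$ the process $\bar B=Y-\theta\int_0^\cdot\bar f$ is an fBm on $[0,T]$. In other words, $Y$ follows the Euler scheme exactly.

\begin{theorem}\label{euler}
\begin{enumerate}[\rm(a)]
\item $\Prob(E)\le C\,\bar\Prob_n(E)^{1/2}$ for every event $E$.
\item $\bar\E_n\exp\{yM_n-y^2\hat J_n/2\}\le1$ for every $y\in\R$.
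\item There is a random variable $\eta$ with $\E e^{c\eta^2}<\infty$ such that $|M_n|\le\eta\,(\hat J_n\log(n+1))^{1/2}$ for all $n$.
\item $|\hat J_n^{1/2}-J_T^{1/2}|\le CV_n\Theta_n$. In particular, if $J_{T_n}\to\infty$ a.s., then $\hat J_n/J_{T_n}\to1$ a.s.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By the Cauchy--Schwarz inequality,
\[
\bar\E_n(d\Prob/d\bar\Prob_n)^2=\E\exp\{\theta W(r)+\theta^2\|r\|_T^2/2\}\le\big(\E\exp\{3\theta^2\|r\|_T^2\}\big)^{1/2}.
\]
The right-hand side is finite for each $n$. It stays bounded by Lemma~\ref{approx}, since $N\ge2^n$. A second use of the Cauchy--Schwarz inequality gives (a).

(b) Write $\Sigma=KK^\top$ with $K$ lower triangular. Under $\bar\Prob_n$ the vector $e=K^{-1}(Z-\theta G)$ is standard Gaussian. The $k$th coordinate of $K^{-1}G$ is a function of $e_1,\dots,e_{k-1}$. Since $M_n=(K^{-1}G)^\top e$ and $\hat J_n\ge|K^{-1}G|^2$, successive conditioning proves (b).

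(c) The range $1\le\hat J_n\le C4^n$ is covered by $Cn$ intervals $[2^i,2^{i+1}]$. Applying (b) on each of them gives $\bar\Prob_n(|M_n|\ge x\hat J_n^{1/2})\le Cne^{-x^2/4}$. By (a), the same event has $\Prob$-probability at most $C\sqrt n\,e^{-x^2/8}$. Replace $x$ by $x\sqrt{\log(n+1)}$ and sum over $n$.

(d) We have $\|\Pi\bar f-f\|_T\le\|r\|_T+\|f-\Pi f\|_T$, so Lemma~\ref{approx} gives the bound. By the Borel--Cantelli lemma, $\limsup V_n\le C$ a.s.
\end{proof}

\subsection{Lower estimates for the information}

We may assume that $B$ is given by the Mandelbrot--Van Ness formula with a two-sided Wiener process $w$. After integration by parts the formula reads
\begin{equation}\label{MvN}
B_{t+h}-B_t=c'_H\,s\int_\R\big((h-v)_+^{s-1}-(-v)_+^{s-1}\big)(w_{t+v}-w_t)\,dv,\qquad t,h\in\R .
\end{equation}
Let $\G_t$ be generated by the increments of $w$ on $(-\infty,t]$. For $h>0$, let $B_t^-(h)$ and $B_t^+(h)$ be the parts of \eqref{MvN} coming from $v<0$ and $v>0$. The first is $\G_t$-measurable. The second equals $c_H'\int_0^h(h-v)^s\,dw_{t+v}$ and is independent of $\G_t$. Put
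\[
\mu_k=1+\sup_{1\le h\le3}\big(|B_k^-(h)|+|\partial_hB_k^-(h)|\big),\qquad k=0,1,\dots
\]
This sequence is stationary and ergodic, and $\E e^{c\mu_0^2}<\infty$ by Fernique's theorem.

\begin{lemma}\label{density}
For $u\in[1,2]$ and $h\in(0,1]$, the conditional law of
\[
\big(Y_{k+u}-Y_k,\ h^{-H}(Y_{k+u+h}-Y_{k+u})\big)
\]
given $\G_k$ has a density $\pi$ satisfying
\[
c\,e^{-C(\mu_k^2+|v|^2)}\le\pi(v)\le C\mu_k^5(1+|v|)^{-5},\qquad v\in\R^2 .
\]
The constants depend only on $H$ and on bounds for $\sup|\theta g|$ and $\operatorname{Lip}(\theta g)$.
\end{lemma}

\begin{proof}
Put $z_1=w_{k+1}-w_k$ and $z_2=h^{-1/2}(w_{k+u+h}-w_{k+u})$. Condition on the part of $w$ orthogonal to the standard Gaussian vector $z=(z_1,z_2)$; this part determines $\G_k$. The vector in the lemma then becomes a function $\Psi(z)$. For $t\le k+u+h$, the coefficient $\phi_i(t)$ of $z_i$ in $B_t$ satisfies
\[
\phi_1'(t)=c_H'\big((t-k)_+^s-(t-k-1)_+^s\big),\qquad\phi_2'(t)=c_H'h^{-1/2}(t-k-u)_+^s .
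\]
The difference of two solutions of \eqref{Y} satisfies a linear equation. Hence increasing $z_i$ by $\delta$ increases $Y_t$ by $\delta\int_k^t\exp(\int_v^t\vartheta)\,\phi_i'(v)\,dv$, for some function $\vartheta$ with $|\vartheta|\le\operatorname{Lip}(\theta g)$.

It follows that $\Psi_1$ does not depend on $z_2$. The difference quotients of $\Psi_1$ in $z_1$ and of $\Psi_2$ in $z_2$ lie in $[c,C]$, and those of $\Psi_2$ in $z_1$ are at most $Ch^{1-H}$ in modulus. So $\Psi$ is a bi-Lipschitz bijection of $\R^2$ with non-random constants. The density of $\Psi(z)$ therefore lies between $ce^{-C|v-\Psi(0)|^2}$ and $Ce^{-c|v-\Psi(0)|^2}$. Finally,
\[
|\Psi(0)|\le|\Psi(z)|+C|z|\le C\mu_k+C\big(|z|+|B_k^+(u)|+h^{-H}|B_k^+(u+h)-B_k^+(u)|\big).
\]
The last bracket is independent of $\G_k$, and its moments are bounded uniformly in $u$ and $h$. Taking conditional expectations given $\G_k$ proves both bounds.
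\end{proof}

We also need a standard comparison of a sum with its compensator.

\begin{lemma}\label{sums}
Let $(\mathcal A_k)$ be a filtration, let $\xi_k\in[0,1]$ be $\mathcal A_{k+d}$-measurable, and put $\hat\xi_k=\E[\xi_k\mid\mathcal A_k]$. With probability at least $1-2de^{-x}$, simultaneously for all $m$, each of the sums $\sum_{k=0}^m\xi_k$ and $\sum_{k=0}^m\hat\xi_k$ is at most twice the other plus $2dx$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So, along each residue class modulo $d$, both $\exp\sum(\xi_k-2\hat\xi_k)$ and $\exp\sum(\hat\xi_k/2-\xi_k)$ are supermartingales. Apply the maximal inequality to each of them.
\end{proof}

From now on let
\[
\xi_k=\int_1^2\!\!\int_0^1 1\wedge\frac{(f(k+u+h)-f(k+u))^2}{h^{2H}}\,dh\,du,\qquad\hat\xi_k=\E[\xi_k\mid\G_k].
\]
Lemma~\ref{sums} applies with $d=3$, and $\sum_{k\le T-3}\xi_k\le CJ_T$ by \eqref{J}. For an interval $I$ put
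\[
\mathcal D(I)=\int_I\int_I(g(x)-g(y))^2|x-y|^{1/H-3}dx\,dy .
\]
We claim that for every $A\ge1$
\begin{equation}\label{local}
\hat\xi_k\ge c_A\,e^{-C\mu_k^2}\,\mathcal D([Y_k-A,Y_k+A]).
\end{equation}
Indeed, take $x,y$ in this interval, and keep only $h\in[h_0/2,h_0]$, where $h_0=(|x-y|/2A)^{1/H}$. By Lemma~\ref{density}, the conditional density of $(Y_{k+u},Y_{k+u+h})$ at $(x,y)$ is at least $c_Ah^{-H}e^{-C\mu_k^2}$. For these $h$ the ratio $(g(x)-g(y))^2/h^{2H}$ is bounded in terms of $A$ and the Lipschitz constant of $g$ on the interval, so truncation at $1$ costs a constant factor. Integrating $h^{-3H}$ over $[h_0/2,h_0]$ gives \eqref{local}.

\begin{theorem}\label{lower}
\begin{enumerate}[\rm(a)]
\item If $g\not\equiv0$, then $\Prob(J_T\le c\log T)\le CT^{-c}$ for $T\ge4$. If $g$ is non-constant on $[-A,A]$, the constants depend on $g$ only through its restriction to $[-A-2,A+2]$.
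\item If for some $A$ the oscillation of $g$ on $[y-A,y+A]$ is bounded away from zero uniformly in $y$, then a.s. $J_T\asymp T$ for all large $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For constant $g$ this follows from \eqref{J}. Let $g$ be non-constant on $[-A,A]$, and first take $\theta=0$, so that $Y=B$. Fix a small $\delta>0$, and call an integer $k$ regular if $\mu_k^2\le\delta\log T$. Put $m=\lfloor T\rfloor-3$ and
\[
\nu_k=\#\{j\in[k,k+m]:\ j\text{ is regular},\ |B_j-B_k|\le1\}.
\]
Consider the regular $k\in[0,m]$ for which $B_k$ lies in a given interval $[i,i+1)$. The one that is $p$th from the end has $\nu_k\ge p$, so at most $x$ of them have $\nu_k\le x$. At most $2\sup_{[0,T]}|B|+2$ such intervals are visited. By stationarity,
\[
(m+1)\,\Prob^0(0\text{ is regular},\ \nu_0\le x)\le CxT^H .
\]
Take $x=T^{(1-H)/2}$. Since $0$ fails to be regular with probability at most $CT^{-c\delta}$, we have $\nu_0>x$ outside an event of probability $CT^{-c}$. In that case \eqref{local}, with $A+1$ in place of $A$, gives
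\[
\sum_{k\le m}\hat\xi_k\ge c\,T^{(1-H)/2-C\delta}\ge c\,T^{(1-H)/4}
\]
if $\delta$ is small enough. Lemma~\ref{sums} with $x=\log T$ now shows that $\Prob^0(J_T\le T^{c_1})\le CT^{-c_1}$ for some $c_1>0$.

For arbitrary $\theta$, inequality \eqref{transfer} gives $\Prob^\theta(J_T\le c\log T)\le CT^{(c\theta^2-c_1)/2}$ for $c\le c_1$. It remains to take $c$ small.

(b) Since $g$ is Lipschitz, $\inf_y\mathcal D([y-A,y+A])>0$. By \eqref{local} and the ergodic theorem, $\sum_{k\le T-3}\hat\xi_k\ge cT$ for large $T$. The conclusion of Lemma~\ref{sums} holds a.s. for some finite $x$, so $J_T\ge cT$ for large $T$. On the other hand, \eqref{J} gives
\[
J_T\le CT+C\int_0^T\!\!\int_0^1h^{-2H}(B_{t+h}-B_t)^2\,dh\,dt ,
\]
and the ergodic theorem applies again.
\end{proof}

\subsection{Exact order of the information}

\begin{theorem}\label{exact}
Assume {\rm(D)} and $\theta\ne0$, and let $\mathcal R_T$ be given by \eqref{RT}. Then almost surely $c\,\mathcal R_T\le J_T\le C\,\mathcal R_T$ for all sufficiently large $T$.
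\end{theorem}

The oscillations of $g$ may be concentrated on a sparse set. We must therefore show that the noise behaves typically at the random times when $Y$ visits prescribed places. This is the purpose of Lemma~\ref{env} below.

Replacing $Y$, $B$, $g$ by $-Y$, $-B$, $-g(-\,\cdot)$ if necessary, we assume that $\inf\theta g>0$. Then $Y_t\asymp t$ for large $t$. Fix $\alpha\in(1/2,1-s)$ and a large power of two $m_0\ge4$. Let $\Lambda_t$ be the least $m\in\{m_0,2m_0,4m_0,\dots\}$ such that
\[
\sup_{|v|\le m'}|w_{t+v}-w_t|\le(m')^\alpha\qquad\text{for all }m'\in\{m,2m,4m,\dots\}.
\]
Almost surely $\Lambda_t$ is finite for all $t$, and $|w_{t+v}-w_t|\le2(\Lambda_t\vee|v|)^\alpha$ for all $v$. Substitution in \eqref{MvN} gives
\begin{equation}\label{mod}
|B_{t+h}-B_t|\le C|h|^s(\Lambda_t\vee|h|)^\alpha,\qquad\mu_k\le C\Lambda_t\quad\text{if }|t-k|\le1,
\end{equation}
with $C$ independent of $m_0$. Since $s+\alpha<1$, we can choose $m_0$ and an integer $\kappa\ge2$ such that, for $t,t+h\ge0$,
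\begin{equation}\label{speed}
|Y_{t+h}-Y_t|\le\kappa(\Lambda_t\vee|h|),\qquad\frac{Y_{t+h}-Y_t}h\ge\frac1\kappa\quad\text{if }|h|\ge\Lambda_t .
\end{equation}
Put $\tau_x=\inf\{t\ge0:Y_t\ge x\}$ for $x\ge0$, and $\tau_x=x$ for $x<0$. These are finite stopping times, increasing in $x$. For integers $j\ge0$ put
\[
\lambda_j=\sup\{\Lambda_t:\ t\ge0,\ Y_t\in[j,j+1)\}.
\]
By \eqref{speed}, all visits of $Y$ to $[j,j+1)$ occur within a time interval of length $C\lambda_j$. Let $\gamma=1-H$.

\begin{lemma}\label{env}
For each integer $R$, let $p_j=p_j(R)\in[0,C]$, $j\ge0$, be non-random weights with $\sum_jp_j\le CR$. Then for every $q\ge1$, almost surely for all large $R$,
\[
\sum_jp_j\lambda_j^q\le C_q\sum_jp_j+R^\gamma ,
\]
where $C_q$ does not depend on the weights. In particular, for a non-random $A\ge1$,
\begin{equation}\label{bad}
\sum_{j:\,\lambda_j>A}p_j\le\frac14\sum_jp_j+R^\gamma .
\end{equation}
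\end{lemma}

\begin{proof}
For dyadic $m>m_0$ put $\sigma=\tau_{j-2\kappa m}$ and $\sigma'=\tau_{j+2\kappa m}\wedge(\sigma+5\kappa^2m)$. Let $E_{j,m}$ be the event that the oscillation of $w$ on $[\sigma,\sigma']$ exceeds $(m/2)^\alpha$. It belongs to $\G_{\tau_{j+2\kappa m}}$. By the strong Markov property of $w$,
\begin{equation}\label{Ejm}
\Prob(E_{j,m}\mid\G_{\tau_{j-2\kappa m}})\le C\exp(-cm^{2\alpha-1}).
\end{equation}

Suppose that $Y_t\in[j,j+1)$ and $\Lambda_t=m>m_0$. We use \eqref{speed} to show that $[t-m,t+m]\subset[\sigma,\sigma']$. If $t\ge m$, then $Y_{t-m}\ge j-\kappa m$, so $\sigma\le t-m$. If $t<m$, then $j\le\kappa m$, so $\sigma\le-\kappa m\le t-m$. Next, $Y_{\sigma\vee0}\ge j-2\kappa m$, whence $t-(\sigma\vee0)\le\kappa(2\kappa m+1)$. Since $\sigma\ge-2\kappa m$, this gives $t+m\le\sigma+5\kappa^2m$. Finally, $Y_u<j+1+\kappa m$ for all $u\le t+m$, so $t+m\le\tau_{j+2\kappa m}$.

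By minimality of $\Lambda_t$, the event $E_{j,m}$ therefore occurs. Consequently,
\[
\sum_jp_j\lambda_j^q\le m_0^q\sum_jp_j+\sum_{m>m_0}m^q\sum_jp_j\ind_{E_{j,m}} .
\]
Let $m_1=(\log R)^{2/(2\alpha-1)}$. By \eqref{Ejm}, the terms with $m>m_1$ have total expectation $O(R^{-2})$. For each $m\le m_1$, apply Lemma~\ref{sums} to $p_j\ind_{E_{j,m}}/C$ with $\mathcal A_j=\G_{\tau_{j-2\kappa m}}$, $d=4\kappa m$ and $x=\log^2R$. Outside an event of probability $O(R^{-2})$, the terms with $m\le m_1$ add up to at most
\[
\sum_{m\le m_1}Cm^q\Big(e^{-cm^{2\alpha-1}}\sum_jp_j+m\log^2R\Big)\le C_q\sum_jp_j+o(R^\gamma).
\]
The Borel--Cantelli lemma gives the first claim. For \eqref{bad}, take $q=1$ and $A=1\vee4C_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
Put
\[
\mathcal E(R)=R^{2-2H}+\int_0^R\!\!\int_0^R(g(x)-g(y))^2\big(|x-y|^{1/H-3}+|x-y|^{-2H}\big)dx\,dy .
\]
Since $F$ is bi-Lipschitz and $Y_T\asymp T$, it suffices to show that $J_T\asymp\mathcal E(Y_T)$. Note that $3-1/H\ge2H>1$. Hence the inner integral is bounded uniformly in $y$ and $R$, and $\mathcal E$ is Lipschitz on $[1,\infty)$.

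Let $R$ be an integer. Let $g_j$ be the mean of $g$ over $[j,j+1)$, and let $\tilde g=g_j$ on this interval. Define
\begin{gather*}
u_j=\mathcal D([j-1,j+2]\cap[0,R]),\qquad U=\sum_{0\le j<R}u_j,\\
d_{ij}=\frac{(g_i-g_j)^2}{(1+|i-j|)^{2H}},\qquad U'=\sum_{0\le i,j<R}d_{ij}.
\end{gather*}
The numbers $u_j$ and $\sum_id_{ij}$ are bounded, and $\int_0^R(g-\tilde g)^2\le U$. Separating $|x-y|\le1$ from $|x-y|>1$, and using the triangle and Jensen inequalities, we get
\begin{equation}\label{split}
\mathcal E(R)\asymp R^{2-2H}+U+U' .
\end{equation}
All the estimates below hold almost surely for large $R$. Errors of order $R^\gamma$ are negligible compared with $R^{2-2H}$.

\emph{Step 1: upper bounds at short range.} On $[0,R]$ put
\[
\psi_0(x)=(g(x)-\tilde g(x))^2,\qquad\psi_1(x)=\int_0^R(g(x)-g(y))^2|x-y|^{1/H-3}dy,
\]
and extend these bounded functions by zero. Let
\[
S_0=\int_1^\infty\psi_0(Y_t)\,dt,\qquad
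S_1=\int_1^\infty\!\!\int_0^1\frac{(f(t+h)-f(t))^2}{h^{2H}}\ind_{\{Y_t,Y_{t+h}\in[0,R]\}}\,dh\,dt .
\]
Let $S_{i,k}$ be the part of $S_i$ coming from $t\in[k+1,k+2]$. It is $\G_{k+3}$-measurable. We have $\int_0^1h^{-3H}(1+|z|h^{-H})^{-3}dh\le C|z|^{1/H-3}$, so Lemma~\ref{density} gives
\[
\E[S_{i,k}\mid\G_k]\le C\mu_k^5\int\psi_i(x)(1+|x-Y_k|)^{-2}dx .
\]
The finitely many $k$ with $Y_k<0$ contribute a finite amount independent of $R$. At most $C\lambda_j$ integers $k$ have $Y_k\in[j,j+1)$, and $\mu_k\le C\lambda_j$ for each of them. Lemma~\ref{env}, with $q=6$ and $p_j=\int\psi_i(x)(1+|x-j|)^{-2}dx$, gives
\[
\sum_k\E[S_{i,k}\mid\G_k]\le C\int\psi_i+CR^\gamma .
\]
Further, $S_{i,k}=0$ for $k>CR$, and
\[
S_{i,k}\le C+C\int_{k+1}^{k+2}\!\!\int_0^1h^{-2H}(B_{t+h}-B_t)^2dh\,dt .
\]
These majorants are identically distributed and have all moments, so $\max_kS_{i,k}\le R^{\gamma/2}$ for large $R$. Apply Lemma~\ref{sums} to $1\wedge R^{-\gamma/2}S_{i,k}$ with $x=\log^2R$. We obtain
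\begin{equation}\label{S01}
S_0\le C(U+R^\gamma),\qquad S_1\le C\mathcal E(R).
\end{equation}

\emph{Step 2: lower bound at short range.} Call $j$ good if $\lambda_j\le A$, with $A$ from \eqref{bad}. For a good $j<R$ put $k=\lfloor\tau_j\rfloor$. By \eqref{mod} and \eqref{speed}, $\mu_k\le CA$ and $|Y_k-j|\le\kappa A$. So $\hat\xi_k\ge cu_j$ by \eqref{local}, and each $k$ arises from at most $2\kappa A+1$ good indices. By \eqref{bad} with $p_j=u_j$, and Lemma~\ref{sums} with $x=\log^2R$,
\begin{equation}\label{Ulow}
U\le C\sum_{k\le\tau_R}\hat\xi_k+CR^\gamma\le C(J_{\tau_R+3}+R^\gamma).
\end{equation}

\emph{Step 3: long range.} Let $\mathcal T=\{t\in[1,\tau_R):Y_t\ge0\}$ and
\[
S_2=\int_{\mathcal T}\int_{\mathcal T}\frac{(\tilde g(Y_t)-\tilde g(Y_u))^2}{(1+|t-u|)^{2H}}\,dt\,du .
\]
Suppose that $Y_t\in[i,i+1)$ and $Y_u\in[j,j+1)$. By \eqref{speed}, the ratio of $1+|t-u|$ to $1+|i-j|$ lies between $c/\lambda_i$ and $C\lambda_i$. Hence, by Lemma~\ref{env} with $p_j=\sum_{i<R}d_{ij}$ for $j<R$,
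\[
S_2\le C\sum_{i,j<R}d_{ij}\lambda_i^3\lambda_j\le C\sum_{j<R}p_j\lambda_j^4\le C(U'+R^\gamma).
\]
Conversely, let $i<R$ be good and exceed $\max_{[0,1]}Y$. By \eqref{mod}, $Y$ stays in $[i,i+1)$ on $[\tau_{i+1/2},\tau_{i+1/2}+c]$, and this interval is contained in $\mathcal T$. Using \eqref{bad} for both indices, we get
\[
S_2\ge c\sum_{i,j<R\text{ good}}d_{ij}-O(1)\ge cU'-CR^\gamma .
\]
By the triangle inequality and \eqref{J}, $S_2\le C(J_{\tau_R}+S_0)$. Together with \eqref{S01} and \eqref{Ulow}, this gives $U'\le C(J_{\tau_R+3}+R^\gamma)$.

\emph{Step 4: conclusion.} Since $\tau_R\asymp R$ and $|g|\asymp1$, the first term of \eqref{J} at $T=\tau_R$ is of order $R^{2-2H}$. The set $[0,\tau_R)\setminus\mathcal T$ lies in a bounded random interval independent of $R$. Pairs $(t,u)$ with a coordinate in this set contribute $O(1)$ to the second term of \eqref{J}. The remaining pairs contribute at most $C(S_0+S_1+S_2)$. By \eqref{split} and Steps 1--3,
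\[
J_{\tau_R}\le C\mathcal E(R),\qquad J_{\tau_R+3}\ge c\,\mathcal E(R).
\]
Now let $T\in[\tau_R,\tau_{R+1})$, and put $R'=R-\kappa\lambda_R$. By \eqref{speed}, $\tau_{R'}+3\le T$ and $R'\le Y_T\le R+1$. Since $J$ is non-decreasing, $c\,\mathcal E(R')\le J_T\le C\mathcal E(R+1)$. Lemma~\ref{env} with a single nonzero weight gives $\lambda_R\le2R^\gamma$. Therefore $\mathcal E(R+1)-\mathcal E(R')=O(R^\gamma)=o(\mathcal E(R))$, and $J_T\asymp\mathcal E(Y_T)$.
\end{proof}

\section{Drift parameter estimation}\label{sec:estim}

Assume (E), and take $T=2^n$ in Section~\ref{sec:disc}. The vectors $Z$ and $G$ are computed from the observations:
\[
Z_k=\int_{X_{t_{k-1}}}^{X_{t_k}}\frac{dx}{b(x)},\qquad G_k=2^{-n}\,\frac{a(X_{t_{k-1}})}{b(X_{t_{k-1}})}.
\]
We estimate $\theta$ by
\begin{equation}\label{est}
\hat\theta_n=\frac{G^\top\Sigma^{-1}Z}{1\vee G^\top\Sigma^{-1}G}.
\end{equation}
Given a non-random positive sequence $\rho_n\to0$, we say that estimators $S_n$ \emph{attain the rate $\rho_n$ at $\theta$} if
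\[
\lim_{A\to\infty}\ \limsup_{n\to\infty}\ \sup_{|\theta'-\theta|\le2A\rho_n}\Prob^{\theta'}\big(|S_n-\theta'|\ge A\rho_n\big)=0 .
\]
As usual, local uniformity excludes estimators tailored to a single value of $\theta$.

\begin{theorem}\label{main}
Assume {\rm(A)--(C)} and {\rm(E)}, and let $\theta\in\R$.
\begin{enumerate}[\rm(a)]
\item Almost surely $\hat J_n/J_{2^n}\to1$ and $\liminf\hat J_n/n>0$. There is a random variable $\eta$ with $\E e^{c\eta^2}<\infty$ such that
\[
|\hat\theta_n-\theta|\le\eta\sqrt{\log(n+1)/\hat J_n}\qquad\text{for all }n\ge1 .
\]
In particular, $\hat\theta_n$ is strongly consistent.
\item If $\tilde\theta_{2^n}$ is the MLE based on $\{X_t,\ t\le2^n\}$, then $J_{2^n}^{1/2}(\hat\theta_n-\tilde\theta_{2^n})\to0$ in probability.
\item For every sequence $\rho_n$ as above, the following are equivalent:
\begin{enumerate}[\rm(i)]
\item some estimators based on $\{X_t,\ t\le2^n\}$ attain the rate $\rho_n$ at $\theta$;
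\item $J_{2^n}^{-1/2}=O_{\Prob}(\rho_n)$;
\item $\hat\theta_n$ attains the rate $\rho_n$ at $\theta$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Write $J=J_{2^n}$. We always have $|\hat\theta_n-\theta|\le(|M_n|+|\theta|)/\hat J_n$. If $\hat J_n>1$, then $\hat\theta_n-\theta=M_n/\hat J_n$.

(a) By Theorem~\ref{lower}(a) and the Borel--Cantelli lemma, $J\ge cn$ for large $n$. It remains to apply Theorem~\ref{euler}(c),(d).

(b) The stochastic integral associated with $\bar B$ is $\bar W(u)=W(u)+\theta\langle u,r\rangle_T$. Since $Q\chi_k$ vanishes before $t_{k-1}$, we have $\bar W(\bar f)=\sum_kf(t_{k-1})\bar W(\chi_k)$. By \eqref{proj},
\[
\bar W(\bar f)-M_n=\sum_kf(t_{k-1})\,\bar W(\chi_k-\Pi\chi_k).
\]
Under $\bar\Prob_n$, the Gaussian variables $\bar W(\chi_k-\Pi\chi_k)$ are independent of the values of $\bar B$ on the grid, and these values determine $\bar f$. Given them, the difference above is centered Gaussian with standard deviation
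\[
\|\bar f-\Pi\bar f\|_T\le\|r\|_T+\|f-\Pi f\|_T\le CV_n\Theta_n .
\]
By Theorem~\ref{euler}(a) and the tightness of $V_n$, the difference is $O_\Prob(\Theta_n)$. Moreover,
\[
\bar W(\bar f)-W(f)=-W(r)+\theta\langle f,r\rangle_T-\theta\|r\|_T^2=O_\Prob(\Theta_n)
\]
by Lemma~\ref{approx}. Thus $M_n=W(f)+O_\Prob(J^{1/2-\eps/4})$. Theorem~\ref{euler}(d) gives $\hat J_n=J(1+O_\Prob(J^{-\eps/4}))$.

The continuous martingale $\int_0^tQf\,dW$ has bracket $J_t\to\infty$. By the law of the iterated logarithm, $W(f)=O(\sqrt{J\log\log J})$ a.s. Therefore
\[
\sqrt J\,\Big(\frac{M_n}{\hat J_n}-\frac{W(f)}J\Big)=O_\Prob\big(J^{-\eps/4}\sqrt{\log\log J}\big),
\]
which tends to zero in probability.

(c) Assume (i) for estimators $S_n$. Put $h=2A\rho_n$ and $E=\{|S_n-\theta|<A\rho_n\}$. On $E$ we have $|S_n-\theta-h|\ge A\rho_n$. By \eqref{transfer},
\[
\Prob^\theta(J\le h^{-2})\le\Prob^\theta(E^c)+e^{1/2}\,\Prob^{\theta+h}(E)^{1/2}.
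\]
Letting $n\to\infty$ and then $A\to\infty$ gives (ii).

Assume (ii). Fix $y>0$, put $x=y(A\rho_n)^{-2}$, and let $|\theta'-\theta|\le2A\rho_n$. By \eqref{transfer},
\[
\Prob^{\theta'}(J\le x)\le e^{2y}\,\Prob^\theta(J\le x)^{1/2}.
\]
Since $x\to\infty$ as $n\to\infty$, Theorem~\ref{euler}(d) and Lemma~\ref{approx} show that $\Prob^{\theta'}(J>x,\ \hat J_n<x/2)\to0$ uniformly in $\theta'$. Finally, Theorem~\ref{euler}(a),(b), applied at $\theta'$, gives
\[
\Prob^{\theta'}\big(|M_n|\ge A\rho_n\hat J_n,\ \hat J_n\ge x/2\big)\le Ce^{-y/8}.
\]
Let $n$, $A$ and $y$ tend to infinity in this order. This proves (iii), which clearly implies (i).
\end{proof}

\begin{corollary}\label{rates}
Assume {\rm(A)--(C)}.
\begin{enumerate}[\rm(a)]
\item Under {\rm(D)}, $|\hat\theta_n-\theta|\le\eta\sqrt{\log(n+1)}\;2^{-(1-H)n}$ for all $n$, where $\E e^{c\eta^2}<\infty$.
\item Under {\rm(D)} and for $\theta\ne0$, $|\hat\theta_n-\theta|=O(\sqrt{\log n/\mathcal R_{2^n}})$ a.s. A rate $\rho_n$ is attainable at $\theta$ if and only if $\mathcal R_{2^n}^{-1/2}=O_\Prob(\rho_n)$.
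\item Let $\inf|b|>0$, and let the oscillation of $a/b$ on all intervals of some fixed length be bounded away from zero. Then for every $\theta$, $|\hat\theta_n-\theta|=O(\sqrt{\log n}\;2^{-n/2})$ a.s., and $2^{-n/2}$ is the best attainable rate. No condition on the sign of $a$ is needed.
\end{enumerate}
\end{corollary}

\begin{proof}
Under (D), the coordinates of $G$ have the same sign and modulus at least $c\Delta$. The entries of $\Sigma$ add up to $T^{2H}$. By the Cauchy--Schwarz inequality, $\hat J_n\ge(\sum_kG_k)^2/T^{2H}\ge cT^{2-2H}$, which gives (a). Parts (b) and (c) follow from Theorem~\ref{main} combined with Theorems~\ref{exact} and~\ref{lower}(b), respectively.
\end{proof}

We now remove condition (E). Where $|a/b|$ is large the drift dominates the noise, and one short increment already gives a good estimate. Put $\ell=2^{\lfloor(1-H)n/2\rfloor}$ and $h=1/\ell$, and define $\theta_n^*$ as follows.
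\begin{enumerate}[1.]
\item If $|a(X_t)|>\ell\,|b(X_t)|$ at some grid point $t\in[0,\ell]$, take the first such $t$ and put
\[
\theta_n^*=\frac{X_{t+h}-X_t}{h\,a(X_t)} .
\]
\item Otherwise compute \eqref{est} from the observations on $[0,\ell]$. If it is undefined, put $\theta_n^*=0$.
\end{enumerate}

\begin{theorem}\label{general}
Assume only {\rm(A)--(C)}. If $a\equiv0$ on $\mathcal X$, then the law of $X$ does not depend on $\theta$. Otherwise, for every $\theta\in\R$,
\[
|\theta_n^*-\theta|=O\big(\sqrt{\log n/n}\big)\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
The solution for $\theta=0$ stays in $\mathcal X$. If $a\equiv0$ there, it solves \eqref{sde} for every $\theta$. This proves the first claim.

Now let $a\not\equiv0$ on $\mathcal X$, and fix $\beta\in(1/2,H)$. By Fernique's theorem and the Borel--Cantelli lemma, a.s. for large $n$ the $\beta$-H\"older seminorm of $B$ is at most $n$ on every unit interval in $[0,2^n]$. We consider only such $n$.

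\emph{Case 1.} Put $a_0=a(X_t)$, so that $|b(X_t)|\le h|a_0|$. Let $x$ be the $\beta$-H\"older seminorm of $X$ on $[t,t+h]$. On this interval $|a(X_u)-a_0|\le Lxh^\beta$, and Young's inequality gives
\[
\Big|\int_u^vb(X)\,dB\Big|\le Cn\,(h|a_0|+xh^\beta)\,|v-u|^\beta .
\]
Hence $x\le C(|a_0|h^{1-\beta}+xh+nh|a_0|+nxh^\beta)$. Since $nh^\beta\to0$, we get $x\le C|a_0|h^{1-\beta}$ for large $n$. Substituting this back yields
\[
|X_{t+h}-X_t-\theta a_0h|\le C|a_0|\,nh^{1+\beta}.
\]
So $|\theta_n^*-\theta|\le Cnh^\beta$, which is exponentially small.

\emph{Case 2.} Here $b(X_0)\ne0$, since otherwise Case 1 occurs with $t=0$. Let $g_n$ be $g$ truncated at $\pm4\ell$, and let $Y^n$ solve \eqref{Y} with $g_n$ in place of $g$. By \eqref{gprime}, conditions \eqref{design} hold for $g_n$ with $T=\ell$.

The oscillation of $Y^n$ on each cell is at most $4|\theta|\ell\Delta+n\Delta^\beta$, which tends to zero. Also $\log(1+|g|)$ is Lipschitz by \eqref{gprime}. So, for large $n$, the inequality $|g(Y^n)|\le\ell$ at the left end of a cell implies $|g(Y^n)|\le4\ell$ on the whole cell. In Case 2, induction over the cells now shows that $Y^n$ solves the untruncated equation and $X=F^{-1}(Y^n)$ on $[0,\ell]$. Thus $\theta_n^*$ equals the estimator \eqref{est} built from $Y^n$ and $g_n$.

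On any fixed bounded interval, $g_n=g$ for large $n$. Hence Theorem~\ref{lower}(a) applies to $Y^n$ with constants independent of $n$. By the Borel--Cantelli lemma, the information of $Y^n$ on $[0,\ell]$ is at least $cn$ for large $n$. Theorem~\ref{euler}(c),(d) gives the stated bound.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}
Four pairs $(a,b)$ are simulated in \cite{MRSS}:
\begin{gather*}
(2\sin x+3,\ 2\cos x+3),\qquad(2\sin x+2.1,\ 2\cos x+2.1),\\
(2\cos x+1,\ 2\sin x+3),\qquad(2\cos x+3,\ 2\sin x+1).
\end{gather*}
Corollary~\ref{rates}(c) covers the first three, including the third, for which the estimators of \cite{MRSS} failed numerically. The optimal rate is $2^{-n/2}$. For $H=0.6$ and $H=0.9$, the exponents guaranteed in \cite{MRSS} are at most $0.2$ and $0.1$. The optimal rate is independent of $H$, as those simulations suggested, but the rate $2^{-n}$ that they also suggested is not attainable. In the fourth pair $b$ changes sign, and $\theta_n^*$ is strongly consistent by Theorem~\ref{general}.
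\end{example}

\begin{example}
Let $b=1$, $a(x)=2+(1+|x|)^{-p}\sin x$ with $0\le p<1/2$, and $\theta\ne0$. The part $|x-y|\le1$ of the integral in \eqref{RT} is of order $T^{1-2p}$. The rest is at most $C\big|\int_{X_0}^{X_T}(a-2)^2\big|\le CT^{1-2p}$. So the optimal rate is $2^{-n\max(1-H,\,1/2-p)}$, and every exponent in $[1-H,1/2]$ occurs.
\end{example}

\begin{example}
Let $a=b=1$. Then $J_T=cT^{2-2H}$, so the exponent in Corollary~\ref{rates}(a) is optimal. The factor $\sqrt{\log(n+1)}$ cannot be removed from that bound either. Indeed, the grids are nested, so $M_n$ is a Gaussian martingale whose independent increments have variances of order $\hat J_n$ for large $n$. By the second Borel--Cantelli lemma, $\limsup|M_n|/(\hat J_n\log n)^{1/2}>0$ a.s.
\end{example}

\begin{example}
The rate in Theorem~\ref{general} is optimal up to a power of $\log n$. Let $X_0=0$, $b=1$, $\theta>0$ and
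\[
a(x)=(x\vee x_0)^{1-1/H}\log\log(x\vee x_0),
\]
where $x_0$ is so large that $a$ is positive and non-increasing. Put $\phi(t)=(t\log\log t)^H$. Then $t\,a(c\phi(t))\sim c^{1-1/H}\phi(t)$ for each $c>0$. By the law of the iterated logarithm, $B_t^*=\sup_{u\le t}|B_u|=o(\phi(t))$. Since $X-B$ increases,
\[
X_t-B_t\ge\theta t\,a(X_t-B_t+B_t^*).
\]
This forces $X_t\ge c\phi(t)$ for large $t$. Since $|a'(x)|\le Ca(x)/x$, it follows that $f(u)\le C\phi(t)/t$ and $|f(u)-f(t)|\le C|X_u-X_t|/t$ for large $t$ and $u\ge t$. Splitting the integral in \eqref{J} at $u=2t$, we obtain
\[
J_T\le O(1)+C\int_3^T\frac{\phi(t)^2}{t^{1+2H}}\,dt+C\int_3^T\!\!\int_t^{2t}\frac{(B_u-B_t)^2}{t^2(u-t)^{2H}}\,du\,dt .
\]
The last term has expectation $O(\log T)$, so $J_{2^n}=O_\Prob(n(\log n)^{2H})$. By Theorem~\ref{main}(c), every attainable rate satisfies $\rho_n\ge c\,n^{-1/2}(\log n)^{-H}$ for large $n$, even with continuous observations.
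\end{example}

\end{document}
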